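# Piecewise twice differentiable extreme functions are piecewise linear unless their derivative oscillates at a breakpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme functions for the one-dimensional infinite group relaxation of Gomory and Johnson are the non-redundant rules for deriving a cut from one row of a tableau. Di Summa proved that a continuous extreme function that is of class $\mathcal C^2$ on finitely many closed intervals covering $[0,1]$ is piecewise linear. We prove piecewise linearity for every extreme function, continuous or not, that is twice differentiable between finitely many breakpoints and whose derivative has one-sided limits, possibly infinite, at the breakpoints. This follows from a theorem with no regularity assumption: for almost every value $p$ taken by the derivative of an extreme function $\pi$, the function $\pi(x)-px$ is not piecewise monotone.

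We also show that the assumption on the limits cannot be dropped, even for analytic pieces. For every right-hand side there are Lipschitz facets that are real analytic outside a finite subset of $[0,1]$ and are not piecewise linear. They are dense among the continuous minimal functions and can contain a rescaled copy of any nonaffine analytic arc. In particular, an extreme function can have a nonzero second derivative, which disproves a conjecture of Di Summa.

## 1 Introduction

The infinite group relaxation of Gomory and Johnson [8] encodes general-purpose cutting planes for integer programs as real functions. We study its one-dimensional pure integer version, and refer to the survey [4] for the connection with cutting plane methods.

Fix $b\in(0,1)$, and let $I_b$ be the set of finitely supported functions $s:\mathbb R\to\mathbb Z_+$ with $\sum_x xs(x)\in b+\mathbb Z$. A function $\pi:\mathbb R\to\mathbb R_+$ is *valid* if $\sum_x\pi(x)s(x)\ge1$ on $I_b$. A valid function $\pi$ is

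- *minimal* if no other valid function lies pointwise below it;
- *extreme* if it is not the average of two different valid functions;
- a *facet* if no other valid inequality of this form is tight at all the points of $I_b$ at which that of $\pi$ is tight.

Facets are extreme, and extreme functions are minimal [4]. Minimality has a classical description.

**Theorem 1** (Gomory and Johnson [8]). *A function $\pi:\mathbb R\to\mathbb R_+$ is minimal if and only if it vanishes on $\mathbb Z$, is subadditive, and satisfies $\pi(x)+\pi(b-x)=1$ for all $x$. Such a function is periodic modulo $\mathbb Z$.*

Gomory and Johnson [9] conjectured that continuous facets are piecewise linear. Basu, Conforti, Cornuéjols and Zambelli [2] gave a counterexample, and another one, with infinitely many slopes, appears in [3]. These functions are limits of piecewise linear functions with more and more breakpoints. The closest earlier work to ours is the following positive result.

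**Theorem 2** (Di Summa [7]). *Let $\pi$ be extreme and let $0=v_0<\dots<v_m=1$. If $\pi$ is of class $\mathcal C^2$ on each closed interval $[v_{t-1},v_t]$, then $\pi$ is piecewise linear.*

The concluding section of [7] raises, among others, three questions.

1. Is it enough that $\pi$ be twice differentiable on the pieces?
2. Does the theorem extend to possibly discontinuous functions that are of class $\mathcal C^2$ only on the open intervals $(v_{t-1},v_t)$?
3. Is it true that an extreme function has no point at which the second derivative exists and is nonzero?

We answer all three. Our first result strengthens Theorem 2 and gives a positive answer to the first question.

**Theorem 3.** *Let $\pi$ be an extreme function, not necessarily continuous, and let $0=v_0<\dots<v_m=1$. Suppose that on each open interval $(v_{t-1},v_t)$:*

(i) *either $\pi$ is twice differentiable, or $\pi$ is of class $\mathcal C^1$ and $\pi'$ has locally bounded variation;*

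(ii) *$\pi'$ has a limit in $[-\infty,+\infty]$ at each of the two endpoints.*

*Then $\pi$ is affine on each of these open intervals.*

Jumps are allowed at all breakpoints, including on both sides of the origin, and the derivative may be unbounded. For example, every extreme function that is semialgebraic on $[0,1]$ is piecewise linear.

Theorem 3 comes from a property of all extreme functions. Write $\pi_p(x):=\pi(x)-px$. Call a function *piecewise monotone* on $[0,1]$ if it is monotone on each component of the complement of a finite subset of $[0,1]$.

**Theorem 4.** *Let $\pi$ be any extreme function. Then the set*
$$P:=\{p\in\mathbb R:\ \pi'(x)=p\text{ for some }x,\text{ and }\pi_p\text{ is piecewise monotone on }[0,1]\}$$
*has Lebesgue measure zero.*

One might expect hypothesis (ii) of Theorem 3 to be superfluous when the pieces are smooth enough. It is not, even for real analytic pieces.

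**Theorem 5.** *Let $b\in(0,1)$, let $\pi_0$ be a continuous minimal function, let $\varepsilon>0$, and let $\zeta$ be a nonaffine function that is real analytic in a neighborhood of $[0,1]$. Then there is a Lipschitz facet $\pi$ such that:*

(i) *$\pi$ is real analytic at all but finitely many points of $[0,1]$;*

(ii) *$\|\pi-\pi_0\|_\infty<\varepsilon$;*

(iii) *$\pi(x_0+\lambda t)=c_1+c_2\zeta(t)$ for all $t\in[0,1]$, for some $x_0,c_1\in\mathbb R$ and $\lambda,c_2>0$.*

Taking $\zeta(t)=t^2$ gives a facet that contains an arc of a parabola. So the second and third questions have negative answers, although by Theorem 3 the answer to the second becomes positive when $\pi'$ has one-sided limits.

Two ideas in the proof of Theorem 4 come from [7]. One is to perturb $\pi$ by a function whose derivative is a function of $\pi'$, subject to finitely many integral conditions. The other is to shrink the set of slopes until each additive relation holds always or never. We replace the estimates of the subadditivity slack in [7] by a monotonicity argument, which needs neither smoothness nor continuity. In the proof of Theorem 5, the device of making $\pi_0$ strictly subadditive and then filling in with two slopes is taken from Basu, Hildebrand and Molinaro [6], who proved that two-slope extreme functions are dense among continuous minimal functions for rational $b$.

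Theorems 3 and 4 are proved in Section 2, and Theorem 5 in Section 3. Section 4 closes with some remarks.

## 2 Proof of Theorems 3 and 4

A *$b$-triple* is a triple $(y_1,y_2,y_3)$ of real numbers whose sum lies in $b+\mathbb Z$. We use Theorem 1 in the following form.

**Lemma 6.** *A bounded function $\psi$, periodic modulo $\mathbb Z$, is minimal if and only if $\psi(0)=0$, $\psi(x)+\psi(b-x)=1$ for all $x$, and*
$$\psi(y_1)+\psi(y_2)+\psi(y_3)\ge1\quad\text{for every $b$-triple.}\tag{1}$$

*Proof.* Under the symmetry condition, (1) is equivalent to subadditivity. A bounded subadditive function is nonnegative, because $n\psi(x)\ge\psi(nx)$ for all $n\ge1$. ∎

In Sections 2.1–2.3, $\pi$ is a minimal function for which $P$ has positive outer measure. We show that $\pi$ is not extreme.

### 2.1 Finding a good set of slopes

**Lemma 7.** *There are a set $K\subseteq P$ of positive outer measure, with a minimum $p_-$ and a maximum $p_+$, functions $0=x_0<x_1<\dots<x_n<x_{n+1}=1$ on $K$, and signs $s_0,\dots,s_n\in\{\pm1\}$ such that:*

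(i) *for $p\in K$, the function $s_j\pi_p$ is strictly increasing on $(x_j(p),x_{j+1}(p))$;*

(ii) *some $x_i$ is nonconstant, and whenever $x_i$ is nonconstant, $s_{i-1}=-s_i$ and $s_ix_i$ is strictly increasing;*

(iii) *the sets $J_i:=\operatorname{conv}x_i(K)$, for $0\le i\le n$, are pairwise disjoint compact intervals;*

(iv) *if $(y_1,y_2,y_3)\in J_i\times J_j\times J_l$ is a $b$-triple, then $x_i(p)+x_j(p)+x_l(p)=y_1+y_2+y_3$ for every $p\in K$.*

*Proof.* Let $N$ be the countable set of real numbers that are the infimum or the supremum of the difference quotients of $\pi$ over some open interval with rational endpoints. If $p\notin N$, then $\pi_p$ is constant on no interval. Moreover, $\pi_p$ is not monotone in any neighborhood of a point $x$ with $\pi'(x)=p$.

For $p\in P\setminus N$, let $x_1(p)<\dots<x_n(p)$ be the finitely many points of $(0,1)$ near which $\pi_p$ is not monotone. Then (i) holds with suitable signs, and $\pi'(x_{i_0}(p))=p$ for some $i_0\in\{0,\dots,n\}$. Choose rational numbers $r_j\in(x_j(p),x_{j+1}(p))$. There are countably many possibilities for $n$, $i_0$, the $s_j$ and the $r_j$, so these data are constant on a set $K$ of positive outer measure. We will shrink $K$ several times, always keeping its outer measure positive.

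Let $p<p'$ be in $K$ and let $1\le i\le n$. Both $x_i(p)$ and $x_i(p')$ lie in $(r_{i-1},r_i)$. Where $\pi_{p'}$ is increasing, so is $\pi_p$, and where $\pi_p$ is decreasing, so is $\pi_{p'}$.

If $s_{i-1}=s_i=1$ and $x_i(p)\ne x_i(p')$, then $\pi_{p'}$, and hence $\pi_p$, is increasing near $x_i(p)$, which is impossible. The case $s_{i-1}=s_i=-1$ is symmetric. So $x_i$ is constant when $s_{i-1}=s_i$. If $s_{i-1}=-s_i$ and $s_ix_i(p)>s_ix_i(p')$, then between the two points $\pi_p$ is decreasing and $\pi_{p'}$ is increasing, which is also impossible. So in this case $s_ix_i$ is nondecreasing.

Consider the indices $i$ in turn. If $x_i$ is constant on a subset of positive outer measure, replace $K$ with that subset. Otherwise all level sets of $x_i$ are null. By monotonicity only countably many of them have more than one point, and we delete those. As $x_{i_0}$ is injective, (ii) now holds.

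Next, shrink $K$ so that each of the finitely many functions
$$x_i+x_j+x_l-b-m\qquad(0\le i,j,l\le n,\ m\in\{0,1,2\})$$
is either identically zero or nowhere zero on $K$. Choose $p_0\in K$ at which all the $x_i$ are continuous, and such that every neighborhood of $p_0$ meets $K$ in positive outer measure. Only a null set of points fails these requirements. Finally, replace $K$ with $K\cap[p_-,p_+]$, where $p_\pm\in K$ are close to $p_0$ and the intersection has positive outer measure.

Then $J_0=\{0\}$ and $J_i\subseteq(r_{i-1},r_i)$ for $i\ge1$, which gives (iii). Each $J_i$ is as close as we wish to $x_i(p_0)$. Hence a $b$-triple in $J_i\times J_j\times J_l$ with sum $b+m$ can exist only if the corresponding function vanishes at $p_0$, and then it vanishes on $K$. This is (iv). ∎

Call $i$ *moving* if $x_i$ is nonconstant. Let $B$ be the finite set of the values of the constant functions among $x_0,\dots,x_n$. For $x\in[0,1)\setminus B$, define
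$$K^+(x):=\{p\in K:\pi_p\text{ is increasing near }x\},\qquad K^-(x):=\{p\in K:\pi_p\text{ is decreasing near }x\}.$$
These two sets cover $K$ except for at most one point, and every element of $K^+(x)$ is smaller than every element of $K^-(x)$. If $x\in J_i$ with $i$ moving, then
$$K^\pm(x)=\{p\in K:\pm s_i(x-x_i(p))>0\}.$$
If $x$ lies in no $J_i$, then one of the two sets is $K$.

### 2.2 Defining the perturbation function

Lebesgue outer measure, restricted to the relatively Borel subsets of $K$, is a finite nonzero measure without atoms. All integrals over subsets of $K$ refer to this measure. Since $L^\infty(K)$ is infinite dimensional, it contains a nonzero function $k$ with $|k|\le1/2$ and
$$\int_Kk(p)\,dp=0,\qquad\int_Kk(p)x_i(p)\,dp=0\quad(1\le i\le n).\tag{2}$$
Define $\gamma$ on $[0,1)$ by
$$\gamma(x):=\begin{cases}\displaystyle\int_{K^+(x)}k(p)\,(x-x_i(p))\,dp&\text{if }x\in J_i\text{ with }i\text{ moving},\\[2mm] 0&\text{otherwise,}\end{cases}\tag{3}$$
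and extend it periodically. Put
$$H(q):=\int_{K\cap(-\infty,q)}k(p)\,dp,\qquad \phi(q):=q+H(q),\qquad\psi:=\pi+\gamma.$$
The function $H$ is $\frac12$-Lipschitz, so $\phi$ is strictly increasing.

**Lemma 8.** *The function $\gamma$ is nonzero and of class $\mathcal C^1$, and $\gamma'(x)=\int_{K^+(x)}k(p)\,dp$ for $x\in[0,1)\setminus B$.*

*Proof.* For a moving index $i$, consider the function
$$x\mapsto s_i\int_Kk(p)\max\{0,s_i(x-x_i(p))\}\,dp.$$
It agrees with $\gamma$ on $J_i$, and by (2) it vanishes outside the interior of $J_i$. Since $x_i$ is injective and the measure has no atoms, it is of class $\mathcal C^1$ by dominated convergence, and differentiation gives the stated formula on $J_i$. At a point outside all the $J_i$, both sides of the formula vanish.

In particular, $\gamma'(x_i(q))=H(q)$ for $q\in K$. If $\gamma$ were zero, $H$ would vanish on $K$. As $H$ is continuous and locally constant outside the closure of $K$, it would vanish everywhere. This would force $k=0$ almost everywhere. ∎

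**Lemma 9.** *Let $x\in[0,1)\setminus B$. The function $y\mapsto\psi(y)-\phi(p)y$ is nondecreasing near $x$ if $p\in K^+(x)$, and nonincreasing near $x$ if $p\in K^-(x)$.*

*Proof.* Let $p\in K^+(x)$. Take an open interval around $x$ that avoids $B$ and on which $\pi_p$ is increasing. At almost every point $t$ of this interval, $\pi'(t)$ exists and is at least $p$.

For such a point $t$, the elements of $K^+(t)$ are at most $\pi'(t)$ and those of $K^-(t)$ are at least $\pi'(t)$. So $K^+(t)$ differs from $K\cap(-\infty,\pi'(t))$ by a finite set, and Lemma 8 gives $\gamma'(t)=H(\pi'(t))$.

The increment of an increasing function is at least the integral of its derivative. Therefore, for $y<y'$ in the interval,
$$\psi(y')-\psi(y)-\phi(p)(y'-y)\ \ge\ \int_y^{y'}\big(\phi(\pi'(t))-\phi(p)\big)\,dt\ \ge\ 0.$$
If $p\in K^-(x)$, the same argument applies with the inequalities reversed. ∎

### 2.3 Proving that $\pi$ is not extreme

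**Lemma 10.** *The function $\psi$ satisfies* (1).

*Proof.* Take a sequence of $b$-triples $(y_1^\nu,y_2^\nu,y_3^\nu)$ along which $\sum_a\psi(y_a^\nu)$ tends to its infimum. We may assume that it converges modulo $\mathbb Z$ to a $b$-triple $(y_1,y_2,y_3)\in[0,1)^3$. Since $\gamma$ is continuous and $\pi$ satisfies (1), it suffices to prove that
$$\gamma(y_1)+\gamma(y_2)+\gamma(y_3)=0.\tag{4}$$

**Claim.** *If $y_a,y_c\notin B$, $p\in K^+(y_a)$ and $p'\in K^-(y_c)$, then $p\le p'$.*

*Proof of claim.* This is known if $a=c$. Suppose that $a\ne c$ and $p>p'$. For a fixed small $\sigma>0$, replace $y_a^\nu$ with $y_a^\nu-\sigma$ and $y_c^\nu$ with $y_c^\nu+\sigma$. By Lemma 9, for all large $\nu$ this lowers the sum by at least $(\phi(p)-\phi(p'))\sigma>0$. This contradicts the choice of the sequence. ⋄

In proving (4) we may assume that $\gamma(y_1)\ne0$, so that $y_1$ lies in $J_i$ for a moving index $i$.

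Suppose that some $y_c$ lies in none of $J_0,\dots,J_n$. If $K^+(y_c)=K$, the claim gives $K^-(y_1)\subseteq\{p_+\}$. If $K^-(y_c)=K$, it gives $K^+(y_1)\subseteq\{p_-\}$. In both cases (2) and (3) yield $\gamma(y_1)=0$, a contradiction. Hence $y_a\in J_{i_a}$ for some indices $i_1,i_2,i_3$.

By the claim, there is a number $q$ that separates $K^+(y_a)$ from $K^-(y_a)$ for all $a$ with $y_a\notin B$ simultaneously. For these $a$ we obtain
$$\gamma(y_a)=\int_{K\cap(-\infty,q)}k(p)\,(y_a-x_{i_a}(p))\,dp.$$
The same identity holds if $y_a\in B$, as both sides are then zero. By Lemma 7 (iv), the three integrands add up to zero. This proves (4). ∎

*Proof of Theorem 4.* Applying Lemma 10 to $k$ and to $-k$ shows that both $\pi+\gamma$ and $\pi-\gamma$ satisfy (1). We have $\gamma(0)=0$, and the two inequalities for the triple $(x,b-x,0)$ give $\gamma(x)+\gamma(b-x)=0$. By Lemma 6, $\pi\pm\gamma$ are minimal. Since $\gamma\ne0$, the function $\pi$ is not extreme. ∎

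### 2.4 Consequences for piecewise regular functions

We use two classical facts about a continuous function $y$ on a compact interval.

- The total variation of $y$ equals $\int\#y^{-1}(p)\,dp$ (Banach [1]).
- The image under $y$ of the set where $y'$ exists and equals $0$ is null [11, Chapter VII].

It follows that almost every level set of $y$ is finite if $y$ has bounded variation. The same holds if $y$ is differentiable, because $y'=0$ at an accumulation point of a level set.

*Proof of Theorem 3.* Let $D$ be the union of the open intervals $(v_{t-1},v_t)$. By (i) and the facts above, for almost every $p$ the set $\{x\in D:\pi'(x)=p\}$ meets each compact subset of $D$ in a finite set. If $p$ is not one of the finitely many limits in (ii), this set is itself contained in a compact subset of $D$. So it is finite for almost every $p$, and then $\pi_p$ is piecewise monotone.

By Theorem 4, $\pi'(D)$ is a null set. Since $\pi'$ is continuous on $D$, it is constant on each interval. ∎

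Theorem 4 also applies to functions with infinitely many corners.

**Corollary 11.** *Let $\pi$ be extreme. Suppose that on each of finitely many open intervals, covering $[0,1]$ up to a finite set, $\pi$ is a primitive of a function of bounded variation. Then on each of these intervals the distributional second derivative of $\pi$ is a purely atomic measure.*

*Proof.* Take the function of bounded variation on each interval to be right continuous, and complete its graph with vertical segments at the jumps. The ordinate along the completed graph is a continuous function of bounded variation. By Banach's formula, almost every horizontal line meets the completed graphs in finitely many points, so $\pi_p$ is piecewise monotone for almost every $p$.

A point at height $p$ that is not on a vertical segment is a point where $\pi'=p$. By Theorem 4, almost every horizontal line therefore meets the graphs only in vertical segments. Banach's formula now says that the total variation equals the sum of the sizes of the jumps. ∎

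## 3 Proof of Theorem 5

For continuous functions $f,g$ on compact intervals, their *infimal convolution* is
$$(f\,\square\,g)(w):=\min\{f(u)+g(v):u+v=w\},$$
where $u,v$ range over the domains. It is continuous on the sum of the domains, and it is $L$-Lipschitz if $f$ and $g$ are.

We first construct analytic functions $f,g$ whose derivatives oscillate infinitely often, and for which $f\,\square\,g$ is still analytic. The minimizers form a single curve, which ties together all points of equal slope. The infinitely many oscillations then leave room for enough additional constraints to exclude every nonlinear perturbation. Finally, we place these functions inside a minimal function.

### 3.1 A piecewise linear model

For $n\in\mathbb Z$, put
$$\ell_n:=2^{-|n|},\qquad\theta_n:=\operatorname{sgn}(n)(1-2^{-|n|}),\qquad M_n:=\theta_n+2,\qquad m_n:=\theta_n-2.$$
Both $m_n$ and $M_n$ increase strictly with $n$, and their ranges lie in $(-3,-1)$ and $(1,3)$, respectively. Let $\alpha_n:=4^n/8$ for $n<0$, $\alpha_0:=1/2$, and $\alpha_n:=\ell_n-\alpha_{-n}$ for $n>0$.

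The *$n$th tent* is the continuous concave function $A_n:[0,\ell_n]\to\mathbb R$ with $A_n(0)=0$, slope $M_n$ on $[0,\alpha_n]$, and slope $m_n$ on $[\alpha_n,\ell_n]$.

Join the odd tents, in increasing order of index, into a continuous function $\bar f$ on $[0,4/3]$. Join the even tents in the same way into a function $\bar g$ on $[0,5/3]$. Both functions start at the value $0$. With $c_n:=\ell_{n-1}+\ell_{n-3}+\cdots$, the $n$th tent occupies the interval $[c_{n-1},c_{n+1}]$.

For any pair $(f,g)$, we write $f_n:=f$ if $n$ is even and $f_n:=g$ if $n$ is odd. Thus $\bar f_n$ has a convex corner at $c_n$, with left slope $m_{n-1}$ and right slope $M_{n+1}$, and the $n$th tent is part of $\bar f_{n+1}$. In the products below, the factor in the domain of $f$ is always understood to come first. The *staircase* is the union of the segments $[c_{n-1},c_{n+1}]\times\{c_n\}$, for $n\in\mathbb Z$.

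**Lemma 12.** *For every $w\in(0,3)$, the minimum defining $(\bar f\,\square\,\bar g)(w)$ is attained only on the staircase. The minimum of $\bar f$ is attained only at $c_0$.*

*Proof.* For $0<d\le\ell_n$, let $\overline\sigma_n(d)$ and $\underline\sigma_n(d)$ be the mean slopes of $A_n$ on $[0,d]$ and on $[\ell_n-d,\ell_n]$. By concavity, they are the largest and the smallest mean slope on an interval of length $d$. We claim that
$$\overline\sigma_i(d)<\overline\sigma_j(d),\qquad\underline\sigma_i(d)<\underline\sigma_j(d)\qquad\text{for }i<j,\ 0<d\le\min\{\ell_i,\ell_j\}.\tag{5}$$
Since $\ell_n$ is unimodal in $n$, it suffices to treat $j=i+1$. Since $\overline\sigma_{-n}=-\underline\sigma_n$, we may also assume $i\le-1$. The first inequality then follows from $\alpha_i<\alpha_{i+1}$ and $\theta_i<\theta_{i+1}$. The second follows from
$$\underline\sigma_i(d)\le\underline\sigma_i(\ell_i)=m_i+2^{i-1}<m_i+2^i=m_{i+1}\le\underline\sigma_{i+1}(d).\tag{6}$$

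Now minimize $\sum_nA_n(t_n)$ subject to $0\le t_n\le\ell_n$ and $\sum_nt_n=w$. A minimizer exists by compactness. Suppose that $t_i<\ell_i$ and $t_j>0$ for some $i<j$, and transfer the amount $d:=\min\{\ell_i-t_i,t_j\}$ from $t_j$ to $t_i$. The sum changes by at most $d(\overline\sigma_i(d)-\overline\sigma_j(d))$ if $d=t_j$, and by at most $d(\underline\sigma_i(d)-\underline\sigma_j(d))$ otherwise. Both quantities are negative by (5). So the only minimizer fills the tents in increasing order of index.

Every value $\bar f(u)+\bar g(v)$ with $u+v=w$ is a sum of the above form, obtained by filling the odd and the even tents separately. The minimizer just found corresponds to a point of the staircase. This proves the first assertion.

By (6) and symmetry, the mean slope of $A_n$ is negative for $n<0$ and positive for $n>0$. Together with the concavity of the tents, this gives the second assertion. ∎

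Choose intervals $N_n:=[c_n-\rho_n,c_n+\rho_n]$, with $0<\rho_n\le\ell_n/10$, that contain no breakpoint of $\bar f_n$ other than $c_n$. Define
$$Q_n:=[c_{n-1}-\rho_{n-1},\,c_{n+1}+\rho_{n+1}]\times N_n,\qquad T:=\bigcup_nQ_n.$$
The staircase lies in the interior of $T$.

The ranges of $u+v$ on the rectangles $Q_n$ cover $(0,3)$. The ranges on $Q_{n-1}$ and $Q_{n+1}$ are disjoint, because $\rho_{n-1}+2\rho_n+\rho_{n+1}<\ell_n$. The ranges on $Q_{n-1}$ and $Q_n$ intersect exactly in the range on $Q_{n-1}\cap Q_n=N_{n-1}\times N_n$. It follows that *every line $u+v=w$ with $0<w<3$ meets $T$ in a segment.*

### 3.2 Finding an analytic pair

A *fine $\mathcal C^r$ neighborhood* of a function on an open interval is specified by a positive continuous tolerance for the function and its first $r$ derivatives. In particular, one may prescribe a separate tolerance on each member of a locally finite family of compact sets. We use Whitney's approximation theorem [12, Lemma 6]: *every fine $\mathcal C^2$ neighborhood of a $\mathcal C^2$ function on an open interval contains a real analytic function.*

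Suppose that compact intervals $C_n\subseteq N_n$ are given. Let $f$ and $g$ be $\mathcal C^2$ functions on $(0,4/3)$ and $(0,5/3)$ with $|f'|,|g'|<3$, extended continuously to the endpoints. We call the pair $(f,g)$ *admissible* if the following conditions hold.

(a) For every $w\in(0,3)$, the minimum defining $(f\,\square\,g)(w)$ is attained only in the interior of $T$.

(b) If $(u,v)\in T$ and $f'(u)=g'(v)$, then $f''(u)+g''(v)>0$. Moreover, $u\in\operatorname{int}C_n$ for some even $n$, or $v\in\operatorname{int}C_n$ for some odd $n$.

(c) On $C_n$ we have $f_n''>0$. The interval $R_n:=f_n'(C_n)$ has its left endpoint in $(m_{n-1},m_n)$ and its right endpoint in $(M_n,M_{n+1})$.

(d) The minimum of $f$ is attained only in $\operatorname{int}C_0$.

**Lemma 13.** *The intervals $C_n$ can be chosen so that the admissible pairs form a nonempty open set in the fine $\mathcal C^2$ topology. In particular, there is a real analytic admissible pair.*

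*Proof.* We first check that (a), for continuous pairs, survives perturbations in a fine $\mathcal C^0$ neighborhood. Let $j\ge1$ and restrict $w$ to $[3\cdot2^{-j-1},3\cdot2^{-j}]$. By compactness, the points outside $\operatorname{int}T$ miss the minimum by at least some $\eta_j>0$. Only arguments $u,v\le3\cdot2^{-j}$ are involved, so it suffices to impose the tolerance $\eta_j/5$ on those arguments. The values $w\ge3/2$ are treated in the same way from the right endpoints. Every compact subset of the open domains is subject to finitely many of these requirements, so they can all be met.

The bounds on $f',g'$ and conditions (c) and (d) are clearly open. For (b), cover $Q_n$ with finitely many compact sets, on each of which either $f'(u)\ne g'(v)$ throughout or the conclusions of (b) hold throughout. These alternatives survive small $\mathcal C^2$ perturbations, and the sides of the rectangles $Q_n$ form locally finite families. This proves openness.

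To obtain an admissible pair, we round off the corners of $\bar f$ and $\bar g$. Fix a smooth convex function $\Theta$ with $\Theta(x)=|x|$ for $|x|\ge1$ and $\Theta''>0$ on $(-1,1)$. Near a corner at $c$, we replace the term $|x-c|$ with $\epsilon\,\Theta((x-c)/\epsilon)$ for a small $\epsilon>0$.

First round the apex of each tent, away from $N_{n-1}\cup N_{n+1}$ for the $n$th tent. Let $L_n$ bound the absolute value of the second derivative on the rounded $n$th tent. Then round the corner $c_n$ inside $N_n$. As $[m_n,M_n]$ is a compact subset of $(m_{n-1},M_{n+1})$, a sufficiently small $\epsilon$ ensures that
$$f_n''(t)>L_n\quad\text{whenever }t\in N_n\text{ and }f_n'(t)\in[m_n,M_n].\tag{7}$$
Choose $C_n$ inside the rounded part so that (c) holds. All the points $t$ in (7) then lie in $\operatorname{int}C_n$.

If the roundings are small enough, Lemma 12 and the first paragraph give (a). Lemma 12 also places the minimizers of $f$ in the interior of $N_0$. There $f'$ vanishes only in $\operatorname{int}C_0$, which gives (d).

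It remains to verify (b) on $Q_n$. Let $s$ be the argument of $f_{n+1}$ and $t\in N_n$ the argument of $f_n$. Suppose that $f_{n+1}'(s)=f_n'(t)=p$. Then $p\in[m_{n-1},M_{n+1}]$ and $f_n''(t)\ge0$.

*Case 1: $p\in[m_n,M_n]$.* Then $t\in\operatorname{int}C_n$, and $f_n''(t)>L_n\ge-f_{n+1}''(s)$ by (7).

*Case 2: $p<m_n$.* On the relevant side of $Q_n$, such slopes occur only in $N_{n-1}$. Since $p\in[m_{n-1},M_{n-1}]$, we have $s\in\operatorname{int}C_{n-1}$ and $f_{n+1}''(s)>0$.

*Case 3: $p>M_n$.* In the same way, $s\in N_{n+1}$ and $p\in[m_{n+1},M_{n+1}]$. So $s\in\operatorname{int}C_{n+1}$ and $f''_{n+1}(s)>0$.

Thus (b) holds. The last assertion of the lemma follows from Whitney's theorem. ∎

### 3.3 Properties of the first derivative

A nonconstant real analytic function on an interval is a local diffeomorphism outside a discrete set. Hence images and preimages of null sets under it are null. We use this fact freely.

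**Lemma 14.** *Let $(f,g)$ be a real analytic admissible pair and let $h:=f\,\square\,g$. Then $h$ is real analytic on $(0,3)$.*

*Moreover, let $F,G,H$ be Lipschitz functions on the domains of $f,g,h$. Suppose that $F(u)+G(v)\ge H(u+v)$, with equality whenever $f(u)+g(v)=h(u+v)$. Then there is a bounded Borel function $\phi$ on $(-3,3)$ such that, almost everywhere,*
$$F'=\phi\circ f',\qquad G'=\phi\circ g',\qquad H'=\phi\circ h'.$$

*Proof.* Fix $w\in(0,3)$, and consider $f(u)+g(w-u)$ on the segment in which the line $u+v=w$ meets $T$. By (b), every critical point has positive second derivative, so there is at most one. By (a), there is exactly one, say $(u(w),v(w))$, and it is the global minimizer. By the implicit function theorem, $u$, $v$ and $h$ are analytic, and
$$h'(w)=f'(u(w))=g'(v(w)).$$
Since $w-5/3\le u(w)\le w$, the function $u$ maps $(0,3)$ onto $(0,4/3)$. Similarly, $v$ maps $(0,3)$ onto $(0,5/3)$.

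For almost every $w$, the functions $F,G,H$ are differentiable at $u(w),v(w),w$, respectively. The nonnegative function $F(u)+G(v)-H(u+v)$ vanishes at $(u(w),v(w))$, so
$$F'(u(w))=G'(v(w))=H'(w).\tag{8}$$

By (c), we can define bounded Borel functions $\phi_n$ on $R_n$ such that $F_n'=\phi_n\circ f_n'$ almost everywhere on $C_n$. Here $F_n$ is $F$ or $G$ according to the parity of $n$.

If $p\in R_n\cap R_{n+1}$, the points of slope $p$ in $C_n$ and in $C_{n+1}$ form a critical point in $N_n\times N_{n+1}\subseteq T$. This point is therefore a minimizer, and the first-order condition along its line gives $\phi_n(p)=\phi_{n+1}(p)$ for almost every such $p$.

Both endpoints of $R_n$ increase with $n$, so $R_i\cap R_j\subseteq R_n$ for $i\le n\le j$. Hence the $\phi_n$ agree almost everywhere with a single bounded Borel function $\phi$ on $\bigcup_nR_n=(-3,3)$.

By (b), for almost every $w$ one of the first two terms of (8) equals $\phi(h'(w))$. Then all three do. Since $u$ and $v$ are onto, the lemma follows. ∎

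From now on we fix a real analytic admissible pair $(f,g)$. The next lemma provides the constraints that force $\phi$ to be affine.

**Lemma 15.** *There is a real analytic function $f^*\ge f$ such that $(f^*,g)$ is admissible and the following holds. Let $\phi$ be a bounded Borel function on $(-3,3)$ such that*
$$\int_s^t\big(\phi\circ(f^*)'-\phi\circ f'\big)=0\tag{9}$$
*whenever $f^*$ and $f$ agree at both $s$ and $t$. Then $\phi$ agrees almost everywhere with an affine function.*

*Proof.* List the intervals with rational endpoints whose closure is contained in $(-3,1)$ or in $(-1,3)$ as $[p_j,q_j]$, $j\ge1$, with each interval occurring infinitely often. Choose distinct even indices $n_j$ with $[p_j,q_j]\subseteq\operatorname{int}R_{n_j}$. This is possible because $[m_n,M_n]$ tends to $[-3,1]$ as $n\to-\infty$ and to $[-1,3]$ as $n\to+\infty$.

Fix $j$, and write $p,q,C$ for $p_j,q_j,C_{n_j}$. Let $s<t$ be the points of $C$ at which $f'$ equals $p$ and $q$. Take a smooth function $\chi$, supported in $\operatorname{int}C$ and equal to $1$ near $[s,t]$. For $\delta>0$, put
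$$\eta_j:=\sqrt\delta\,\chi\cdot(f'-p)(f'-q),\qquad\omega_j(r):=(r-p)^2(r-q)^2.$$
The points $s$ and $t$ are simple zeros of $\eta_j$.

Let $\delta$ be small and let $\eta$ be close to $\eta_j$ in $\mathcal C^2(C)$. Then $\eta$ has simple zeros $\tilde s,\tilde t$ close to $s,t$, and $(f+\eta^2)''>0$ on $C$. Let $X$ and $X_\eta$ be the inverses of $f'$ and $(f+\eta^2)'$ on $C$. These two derivatives agree at $\tilde s$ and $\tilde t$, so a change of variables gives
$$\frac1\delta\int_{\tilde s}^{\tilde t}\big(\phi\circ(f+\eta^2)'-\phi\circ f'\big)=\int\phi\,d_\eta,\qquad d_\eta:=\frac{X_\eta'-X'}{\delta}\,\mathbf 1_{[f'(\tilde s),f'(\tilde t)]}.$$
For fixed $\delta$, the function $d_\eta\in L^1$ depends continuously on $\eta\in\mathcal C^2(C)$.

Near $[s,t]$ we have $(f+\eta_j^2)'=f'+\delta\,\omega_j'(f')f''$. So $X_{\eta_j}(r)$ is smooth in $(\delta,r)$, and implicit differentiation shows that its derivative with respect to $\delta$ at $\delta=0$ is $-\omega_j'(r)$. Consequently, if $\delta=\delta_j$ is small enough, then $\eta=\eta_j$ satisfies
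$$\big\|d_\eta+\omega_j''\,\mathbf 1_{[p_j,q_j]}\big\|_{L^1}<1/j.\tag{10}$$

The functions $\eta_j$ have disjoint supports, which form a locally finite family. Put $\eta_0:=\sum_j\eta_j$. By Lemma 13, the $\delta_j$ can be taken so small that $(f+\eta_0^2,g)$ is also admissible. Admissibility of $(f+\eta^2,g)$ and all the inequalities (10) then hold for $\eta$ in a fine $\mathcal C^2$ neighborhood of $\eta_0$. Choose a real analytic $\eta$ in this neighborhood, and set $f^*:=f+\eta^2$.

Suppose that $\phi$ satisfies (9). By (10), $\big|\int_{p_j}^{q_j}\phi\,\omega_j''\big|\le\|\phi\|_\infty/j$. Each interval occurs infinitely often in the list, so
$$\int_p^q\phi(r)\,\frac{d^2}{dr^2}\big[(r-p)^2(r-q)^2\big]\,dr=0$$
for all the listed intervals. By continuity, this holds for every interval $[p,q]$ contained in $(-3,1)$ or in $(-1,3)$.

These identities are invariant under translation, so they pass to the mollifications $\phi_\epsilon$ of $\phi$ on slightly smaller ranges. Two integrations by parts give $\int_p^q\phi_\epsilon''(r)(r-p)^2(r-q)^2\,dr=0$ for all such $p<q$. Hence $\phi_\epsilon''=0$. Thus $\phi$ is almost everywhere affine on $(-3,1)$ and on $(-1,3)$. These two intervals overlap, so the two affine functions coincide. ∎

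The prescribed arc $\zeta$ will be tied to the convex part of $f$ around its minimum.

**Lemma 16.** *For every sufficiently small $c>0$, the function $\xi:=c\,\zeta|_{[0,1]}$ is $3$-Lipschitz, and there is a nonconstant real analytic map $u:[0,1]\to\operatorname{int}C_0$ such that $f'(u(t))=\xi'(t)$, the map $w(t):=t+u(t)$ has positive derivative, and*
$$(\xi\,\square\,f)(w(t))=\xi(t)+f(u(t))\qquad(t\in[0,1]).$$

*Proof.* By (c) and (d), $f$ has a unique minimizer $u_0\in\operatorname{int}C_0$. Moreover, there is $a>0$ such that
$$f(u')\ge f(u)+f'(u)(u'-u)+a(u'-u)^2$$
for all $u$ close to $u_0$ and all $u'\in[0,4/3]$. For $u'\in C_0$ this follows from $f''>0$, and for the other $u'$ from the positive gap between $f(u')$ and $f(u_0)$.

Define $u(t):=(f'|_{C_0})^{-1}(\xi'(t))$. It is nonconstant because $\zeta$ is not affine. For small $c$, it is close to $u_0$, we have $w'>0$, and
$$\xi(t')\ge\xi(t)+\xi'(t)(t'-t)-a(t'-t)^2\qquad(t,t'\in[0,1]).$$
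If $t'+u'=w(t)$, adding the two displayed inequalities with $u=u(t)$ gives $\xi(t')+f(u')\ge\xi(t)+f(u(t))$. ∎

Let $k$ be the restriction of $\xi\,\square\,f$ to $w([0,1])$. It is real analytic, and $k'(w(t))=\xi'(t)$. Also fix $t_1<t_2<t_3$ in $C_0$, and define
$$z(u):=\max_{1\le a\le3}\big(f(t_a)-3|u-t_a|\big)\qquad(u\in[0,4/3]).$$
This function is piecewise linear with slopes $\pm3$. It satisfies $z\le f$, with equality at $t_1,t_2,t_3$.

### 3.4 Defining the function $\pi$

Let $o$ be the zero function with domain $\{0\}$, and put $h:=f\,\square\,g$ and $h^*:=f^*\,\square\,g$. We assign functions $e_i$ to six *input* labels and five *output* labels as follows.

| input $i$ | 30 | 31 | 33 | 34 | 39 | 50 |
|---|---|---|---|---|---|---|
| $e_i$ | $f$ | $f^*$ | $o$ | $o$ | $g$ | $\xi$ |

| output $l$ | 63 | 64 | 69 | 70 | 80 |
|---|---|---|---|---|---|
| $e_l$ | $z$ | $f$ | $h$ | $h^*$ | $k$ |

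Each $e_i$ is $3$-Lipschitz on its domain $D_i$. The only ways to write an output label as a sum of two input labels, repetitions allowed, are
$$63=30+33,\quad64=30+34=31+33,\quad69=30+39,\quad70=31+39,\quad80=30+50.\tag{11}$$
In each of these relations $l=i+j$, we have $D_l\subseteq D_i+D_j$ and $e_l\le e_i\,\square\,e_j$ on $D_l$.

Extend each $e_i$ continuously to $\mathbb R$ by two half-lines of slopes $\pm3$. The half-lines rise away from $D_i$ if $i$ is an input, and fall away from $D_i$ if $i$ is an output. For the relations (11), the extensions satisfy
$$e_i(u)+e_j(v)\ge e_l(u+v)\qquad(u,v\in\mathbb R).\tag{12}$$
Indeed, the convolution of the original functions is $3$-Lipschitz, so it dominates the extended $e_l$ on $D_i+D_j$. Moving $u$ or $v$ away from its domain raises the left side at rate $3$, and raises the right side at rate at most $3$.

We now choose the parameters, in the following order.

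**1.** Take $0<\delta<\min\{\varepsilon/7,1/6\}$, and put $\pi_1:=(1-6\delta)\pi_0+3\delta$. Then $\pi_1(x)+\pi_1(b-x)=1$, and the sum of $\pi_1$ over any $b$-triple is at least $1+3\delta$.

**2.** Take $\tau>0$ so small that $|\pi_1-3\delta|<\delta/8$ on $[-81\tau,81\tau]$ and $243\tau<\min\{b,1-b\}$. If $b\ne1/2$, require also that $243\tau<|2b-1|$.

**3.** Let $\Omega:=[(b-1)/2,b/2]$. Take a continuous piecewise linear function $\pi_2$ on $\Omega$ with $|\pi_2-\pi_1|<\delta/8$, equal to $3\delta$ on $[-81\tau,81\tau]$ and to $1/2$ at the endpoints of $\Omega$. (The function $\pi_1$ equals $1/2$ at these endpoints.)

**4.** Take $\kappa>0$ with $\kappa|e_i|\le\delta/8$ on $D_i$ for every label $i$. Finally, take $\lambda>0$ sufficiently small, and put $S:=3\kappa/\lambda$.

Define $\pi$ on twelve closed intervals, called *windows*, by
$$\begin{aligned}
\pi(x)&:=S|x|&&\text{where this value is at most }3\delta\quad\text{(the zero window)},\\
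\pi(i\tau+\lambda u)&:=2\delta+\kappa e_i(u)&&\text{where this value is at most }3\delta\quad(i\text{ an input}),\\
\pi(l\tau+\lambda u)&:=4\delta+\kappa e_l(u)&&\text{where this value is at least }3\delta\quad(l\text{ an output}).
\end{aligned}$$
The window with label $i$ contains $i\tau+\lambda D_i$. The windows shrink to their centers $0$, $i\tau$, $l\tau$ as $\lambda\to0$. So for small $\lambda$ they are disjoint and contained in $[-81\tau,81\tau]$, and $\pi=\pi_2=3\delta$ at their endpoints.

For small $\lambda$, the number $S$ exceeds the Lipschitz constant of $\pi_2$. On each remaining interval of $\Omega$, let $\pi$ be a continuous piecewise linear function with slopes $\pm S$ that stays within $\delta/8$ of $\pi_2$ and agrees with $\pi_2$ at the endpoints. Extend $\pi$ and $\pi_2$ to $\mathbb R$ by periodicity and by the rule that the values at $x$ and $b-x$ add up to $1$.

The function $\pi$ is $S$-Lipschitz and satisfies assertions (i) and (iii) of Theorem 5. Assertion (ii) holds because $\|\pi-\pi_0\|_\infty\le3\delta+\delta/8+3\delta<\varepsilon$.

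**Lemma 17.** *If $\lambda$ is sufficiently small, then $\pi$ is minimal.*

*Proof.* By Lemma 6, we only need to check (1). We work modulo $\mathbb Z$. Call *valleys* the input windows and the images of the output windows under $x\mapsto b-x$. By construction, $\pi\ge\pi_1-5\delta/4$ in the valleys, and $\pi\ge\pi_1-\delta/4$ outside the valleys and the zero window. Let $(y_1,y_2,y_3)$ be a $b$-triple.

*Case 1. Some point, say $y_1$, lies in the zero window.* The Lipschitz bound gives $\pi(y_1)+\pi(y_2)\ge\pi(y_1+y_2)=1-\pi(y_3)$.

*Case 2. No point lies in the zero window, and some point lies in no valley.* Then the sum is at least $1+3\delta-2\cdot\frac{5\delta}4-\frac\delta4>1$.

*Case 3. All three points lie in valleys.* There are finitely many valleys, so for small $\lambda$ their centers must form a $b$-triple. Suppose that exactly $r$ of the three centers have the form $b-l\tau$. Then $(r-1)b+M\tau\in\mathbb Z$ for an integer $M$ with $|M|\le240$, and $M<0$ if $r=3$. By the choice of $\tau$, this forces $r=1$ and $M=0$.

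So, up to order and for small $\lambda$,
$$y_1=i\tau+\lambda u,\qquad y_2=j\tau+\lambda v,\qquad y_3=b-l\tau-\lambda(u+v),$$
where $l=i+j$ is one of the relations (11). The sum equals $1+\kappa\big(e_i(u)+e_j(v)-e_l(u+v)\big)$, which is at least $1$ by (12). ∎

### 3.5 Proving that $\pi$ is a facet

Let $E(\pi):=\{(x,y):\pi(x)+\pi(y)=\pi(x+y)\}$. We use the Facet Theorem in the form of [5] (see also [10, Theorem 1.1]): *a minimal function $\pi$ is a facet if every minimal function $\tilde\pi$ with $E(\pi)\subseteq E(\tilde\pi)$ equals $\pi$.* The next lemma therefore completes the proof of Theorem 5. Its first step is the classical argument behind the two-slope theorem [8]; compare the proof of [10, Theorem 1.2].

**Lemma 18.** *If $\tilde\pi$ is minimal and $E(\pi)\subseteq E(\tilde\pi)$, then $\tilde\pi=\pi$.*

*Proof.* On each half of the zero window, $\tilde\pi$ is bounded and additive, hence linear. Let $S_+$ and $S_-$ be its slopes to the right and to the left of $0$. By subadditivity, $\tilde\pi$ is Lipschitz.

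Inside an interval on which $\pi$ has slope $\pm S$, we have $(x,\pm s)\in E(\pi)$ for small $s>0$. So $\tilde\pi$ has slope $S_\pm$ on that interval. Let $\Lambda$ be the affine function with $\Lambda(\pm3)=\lambda S_\pm/\kappa$.

For $u\in D_i$, define
$$\tilde e_i(u):=\frac{\tilde\pi(i\tau+\lambda u)-\beta_i}{\kappa},$$
where $\beta_i=2\delta$ for inputs and $\beta_i=4\delta$ for outputs. For each relation in (11), these Lipschitz functions satisfy (12) on their domains, with equality wherever $e_i,e_j,e_l$ give equality. We show that
$$\tilde e_i'=\Lambda\circ e_i'\quad\text{almost everywhere on }D_i,\text{ for every label }i.\tag{13}$$
This is trivial for the labels $33$ and $34$. It holds for the label $63$, because $z$ has slopes $\pm3$.

Apply Lemma 14 to the relations $69=30+39$ and $70=31+39$. The two resulting functions $\phi$ agree almost everywhere, since both represent $\tilde e_{39}'$ and $g'$ takes every value in $(-3,3)$. Hence there is a single $\phi$ with $\tilde e_i'=\phi\circ e_i'$ almost everywhere for $i\in\{30,31,39,69,70\}$.

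The relation $64=30+34$ shows that $\tilde e_{64}-\tilde e_{30}$ is constant. The relation $64=31+33$ then shows that $\tilde e_{31}-\tilde e_{30}$ takes the same value at all points where $f^*=f$. This is condition (9). By Lemma 15, we may take $\phi$ to be affine.

The relation $63=30+33$ shows that $\tilde e_{63}-\tilde e_{30}$ takes the same value at $t_1,t_2,t_3$. For $a=1,2$, let $\sigma_a$ be the mean slope of $f$ on $[t_a,t_{a+1}]$, which is also that of $z$. Averaging the derivatives of $\tilde e_{63}$ and $\tilde e_{30}$ over this interval gives $\Lambda(\sigma_a)=\phi(\sigma_a)$. Since $f$ is strictly convex on $C_0$, we have $\sigma_1\ne\sigma_2$, and thus $\phi=\Lambda$. This proves (13) for all labels except $50$ and $80$.

For these two labels, use the relation $80=30+50$ and Lemma 16. The first-order conditions, as in (8), give
$$\tilde e_{50}'(t)=\tilde e_{80}'(w(t))=\tilde e_{30}'(u(t))=\Lambda(f'(u(t)))$$
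for almost every $t$. Since $f'(u(t))=\xi'(t)=k'(w(t))$, the proof of (13) is complete.

Outside the sets $i\tau+\lambda D_i$, the function $\pi$ has slopes $\pm S$ on $\Omega$. Therefore there are constants $\alpha,\beta$ with $\tilde\pi'=\alpha\pi'+\beta$ almost everywhere on $\Omega$. By symmetry and periodicity, this holds almost everywhere on $\mathbb R$. Integrating over a period gives $\beta=0$, so $\tilde\pi=\alpha\pi$. Evaluating at $b$ gives $\alpha=1$. ∎

## 4 Concluding remarks

For extreme functions that are twice differentiable between finitely many breakpoints, Theorem 3 shows that a nonaffine piece can occur only if the derivative has no one-sided limit, finite or infinite, at some breakpoint. Theorem 5 shows that this does happen, even for Lipschitz facets with analytic pieces. The two results fit together through Theorem 4: the facets of Section 3 cross every slope in $(-S,S)$ infinitely many times.

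We have not tried to minimize the number of points at which these facets fail to be analytic. In particular, we do not know whether a one-dimensional extreme function that is analytic on $(0,b)$ and on $(b,1)$ must be affine on both intervals.

A second question concerns growth. If $\pi$ is extreme and of class $\mathcal C^2$ between finitely many breakpoints, and $\pi''$ is integrable, then Theorem 3 applies. Our construction makes no attempt to control $\pi''$, and it would be interesting to know how slowly $\pi''$ can blow up at the breakpoints of an extreme function that is not piecewise linear.
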